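# Identifying Independent Latent Factors from Monotonicity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent latent factors cannot be recovered from a nonlinear mixture without further structure. Motivated by models of human aging, we ask whether it is enough to know that every feature is nondecreasing in every factor. We show that this nonparametric question is governed by a finite-dimensional one. A decoder $s_2\circ A\circ s_1$ is identifiable among *all* monotone models, with any number of independent latent variables, if $AA^\top$ has a unique nonnegative factorization $BB^\top$. For Gaussian factors this condition is also necessary. We extend the result to nonparametric decoders with sufficiently scattered Jacobians, and we prove stability bounds with optimal exponents. One cross-section suffices, with no auxiliary variables, anchor features, invertibility constraint or regularizer.

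## 1 Introduction

Many sciences explain observed features by a few independent factors whose effects have a known direction. Faster aging worsens health markers, and greater ability raises test scores. The shape of these effects is rarely known. If it is unrestricted, infinitely many unrelated sets of factors explain the data equally well (Hyvärinen and Pajunen, 1999).

Pierson et al. (2019) met this problem when inferring rates of aging from cross-sectional data. They proved identifiability when both the true and the fitted decoder are smooth *order isomorphisms*, meaning that each is monotone with a monotone inverse, and both use the same prior. They could not enforce this constraint in training, so they imposed only monotonicity. The fitted decoders were nevertheless nearly order-isomorphic, sparse, and reproducible across seeds and latent dimensions. They left the first of these findings as a question for future work.

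In this paper, we study what monotonicity identifies by itself. The competing model may be any monotone function of any number of independent variables. Our main results are as follows.

1. For decoders $s_2\circ A\circ s_1$, we characterize identifiability by uniqueness of the nonnegative factorization of $AA^\top$ (Theorems 1 and 2). Order isomorphism is sufficient but far from necessary.
2. A nonparametric decoder with a sufficiently scattered Jacobian at every point is identifiable among continuous monotone models (Theorem 3). Scattering is typical: $O(k)$ random features suffice for $k$ factors, even when each feature depends on a constant fraction of them (Proposition 2).
3. A fit within Wasserstein distance $\epsilon$ recovers the factors with error $\tilde O(\epsilon)$ if it has the right latent dimension, and $\tilde O(\sqrt\epsilon)$ if it has more (Theorem 4).

The key observation is that the smoothed derivatives of a monotone model form a nonnegative factorization of its covariance matrix. When that factorization is unique, it fixes the direction in which each latent variable acts.

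## 2 Model

We write $u\preceq v$ if $u_i\le v_i$ for all $i$, and call $f$ *monotone* if $u\preceq v$ implies $f(u)\preceq f(v)$. The Euclidean norm is $|v|$, the all-ones vector is $\mathbf 1$, and $J_f$ is the Jacobian.

The data are generated by
$$x=f(z)\in\mathbb R^d .$$
Here $z$ has $k\ge2$ independent, nonconstant coordinates and takes values in a product of intervals $\mathcal Z$. The decoder $f$ is Borel, monotone and injective. In the aging model, $z=rt$, where $t$ is age and $r$ is the vector of rates. Section 4 adds noise.

**Competitors.** A *competitor* is a monotone Borel map $g:\mathbb R^m\to\mathbb R^d$ applied to $w\sim\mathcal N(0,I_m)$, with $m$ arbitrary. This covers every independent prior, because quantile transforms can be absorbed into $g$. The competitor *matches* if $g(w)$ has the law of $f(z)$.

A competitor can always split a factor, for instance by replacing $w_1$ with $(w_1+w_1')/\sqrt2$. We ask that this be the only ambiguity.

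**Definition 1.** The decoder $f$ is *identifiable* if, for every matching competitor, there are disjoint nonempty sets $B_1,\dots,B_k\subseteq[m]$ and monotone functions $h_i$ such that
$$g(w)=f\big(h_1(w_{B_1}),\dots,h_k(w_{B_k})\big)\quad\text{a.s.}\tag{1}$$

In particular, $m\ge k$. If $m=k$, the competitor's latent variables are the true ones, up to order and monotone rescaling.

## 3 Identifiability

### 3.1 Rigid cones

We measure how far $f$ is from an order isomorphism by the latent displacements that can increase all features at once.

**Definition 2.** Let $K\supseteq\mathbb R^k_+$ be a convex cone containing no line.

- $K$ is *rigid* if, in every finite decomposition $I_k=\sum_l v_lv_l^\top$ with $v_l\in K$, each $v_l$ lies on a coordinate axis.
- $f$ is *controlled* by $K$ if there is a continuous, strictly increasing, component-wise map $\phi$, with $\phi(z)$ square integrable, such that
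$$f(z)\preceq f(z')\implies \phi(z')-\phi(z)\in K .$$

**Theorem 1.** *A decoder controlled by a rigid cone is identifiable.*

An order isomorphism is controlled by $\mathbb R^k_+$, with any bounded $\phi$, and this cone is rigid. A much larger rigid cone is
$$K_\circ=\{v:\mathbf 1^\top v>|v|\}\ \cup\ \bigcup_i\mathbb R_+e_i .$$
It is convex by strict convexity of the norm. To see that it is rigid, let $Q(v)=(\mathbf 1^\top v)^2-|v|^2$. This form is positive on $K_\circ$ off the axes and zero on them, while $I=\sum_l v_lv_l^\top$ gives $\sum_l Q(v_l)=0$.

For a nonnegative matrix $A$, let $K_A=\{v:Av\succeq0\}$. Suppose $A$ has full column rank. Then $AA^\top=BB^\top$ holds exactly when $B=AV$ with $VV^\top=I$. So $K_A$ is rigid exactly when the nonnegative factorization of $AA^\top$ is *unique*: in every such factorization, of any width, each column of $B$ is a multiple of a column of $A$. The matrix $A$ is called *sufficiently scattered* if $K_A\subseteq K_\circ$ (Huang et al., 2014).

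Our next result shows that rigidity is the exact condition for the class of decoders introduced by Pierson et al.

**Theorem 2.** *Let $A\in\mathbb R_+^{d\times k}$ have full column rank. The following are equivalent.*

*(a) The nonnegative factorization of $AA^\top$ is unique.*

*(b) Every decoder $s_2\circ A\circ s_1$, with $s_1,s_2$ continuous, strictly increasing and component-wise, is identifiable under every independent prior for which $s_1(z)$ is square integrable.*

*(c) The decoder $A\log z$ is identifiable when $z=rt$ and $\log r\sim\mathcal N(0,\sigma^2I)$.*

*If (a) fails, then the model in (c) is matched at all ages simultaneously by an aging model with a nonnegative log-linear decoder and independent lognormal rates that violates (1).*

Thus, for Gaussian factors, if no nonnegative linear competitor causes an ambiguity, no monotone nonlinear competitor does.

Full proofs are in Appendix A; we outline the argument here. For square-integrable $y:\mathbb R^m\to\mathbb R^N$ and $0\le\rho<1$, define the smoothed derivatives
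$$u_j(\rho,w)=\frac{1}{\sqrt{1-\rho^2}}\,\mathbb E_\xi\Big[\xi_j\,y\big(\rho w+\sqrt{1-\rho^2}\,\xi\big)\Big],\qquad \xi\sim\mathcal N(0,I_m).$$
Call $y$ *$K$-monotone* if $y(w')-y(w)\in K$ for all $w\preceq w'$ in some set of full measure.

**Lemma 1.** *Let $K$ be a convex cone and let $y$ be square integrable and $K$-monotone. Then every value $u=u_j(\rho,w)$ lies in $K$, and there is $\delta>0$ such that $\operatorname{Cov}(y)-\delta uu^\top$ is a finite sum of matrices $vv^\top$ with $v\in K$.*

We apply this to $y=\phi\circ f^{-1}\circ g$, whose covariance is diagonal. Rigidity forces every smoothed derivative onto an axis, so each latent variable of the competitor moves at most one true factor.

### 3.2 Nonparametric decoders

For continuous competitors, which include the usual neural decoders, a pointwise condition is enough.

**Theorem 3.** *Let $\mathcal Z$ be closed and $z$ square integrable. Let $f$ be $C^1$, injective and proper, with $J_f$ sufficiently scattered at every point. Then every continuous matching competitor satisfies (1).*

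**Example.** Let $k=3$, with $z$ square integrable. Take six $C^1$ features $f_{il}(z_i,z_l)$, one for each ordered pair $i\ne l$, satisfying
$$\partial_if_{il}>0,\qquad 0\le\partial_lf_{il}\le\lambda\,\partial_if_{il}.$$
These features are otherwise arbitrary, and any two of them may share a factor.

Suppose $\lambda<1/2$ and $f(z)\preceq f(z+v)$. If $v_3=-s<0$, integrating along the segment gives $v_1,v_2>2s$. Hence $Q(v)=2(v_1v_2-sv_1-sv_2)>0$ and $v\in K_\circ$. The other coordinates are symmetric, so $f$ is identifiable by Theorem 1.

The constant $1/2$ is sharp. For the features $2z_i+z_l$ and standard Gaussian $z$, the orthogonal matrix $\frac23\mathbf 1\mathbf 1^\top-I$ mixes the factors and keeps all loadings nonnegative. This linear example is due to Laurberg et al. (2008).

For sparse enough decoders, no bound on the derivatives is needed. Suppose feature $a$ depends only on the factors in a set $S_a$. Call a set of features a *clique* if their sets $S_a$ intersect pairwise.

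**Proposition 1.** *Suppose that, for every clique, all but at most one of the $z_i$ are Borel functions of the features outside the clique. Then $f$ is identifiable.*

For instance, place $k\ge4$ factors on a cycle, and give each adjacent pair a group of features that is injective in that pair.

At the other extreme, dense decoders are typically identifiable too.

**Proposition 2.** *Let $A\in\{0,1\}^{d\times k}$ have i.i.d. Bernoulli$(\theta)$ entries with $0<\theta\le1/48$. If $d\ge C(\theta)k$, then $A$ is sufficiently scattered with probability at least $1-e^{-k}$.*

*Moreover, every sufficiently scattered $A$ has a radius $\delta>0$ with the following property. If $z$ is square integrable and $f$ is $C^1$, with $J_f$ everywhere within $\delta$ of $A$ and zero in the entries where $A$ is zero, then $f$ is identifiable.*

### 3.3 Rates and trajectories

**Corollary 1.** *Let $r$ and $r'$ each have $k$ independent coordinates with positive densities on $(0,\infty)$. Let $f$ and $g$ be continuous and monotone. Suppose that at every age $t$ in a nonempty set $T$, the model $f(rt)$ satisfies the hypotheses of Theorem 1, Theorem 3 or Proposition 1, and $g(r't)$ has the law of $f(rt)$. Then there are a permutation matrix $P$ and a component-wise increasing homeomorphism $\psi$ such that*
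$$g(r't)=f\big(\psi(Pr')\,t\big)\quad\text{for all } r' \text{ and all } t\in T,\qquad \psi(Pr')\overset d=r .$$

The two models therefore assign the same law to individual trajectories over $T$, although neither prior is known. If $f$ is an order isomorphism, then so is $g$. At the population level, this explains why Pierson et al. could obtain an order isomorphism without asking for one.

## 4 Learning from approximate fits

A fitted decoder never matches exactly. The following bound holds whatever the source of the discrepancy.

**Theorem 4.** *Let $z$ be square integrable and let $A\in\mathbb R_+^{N\times k}$ be sufficiently scattered. Suppose $\Phi(f(z))=Az$ on $\mathcal Z$ for some monotone Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^N$. Let $g$ be any competitor, and couple $w$ and $z$ so that*
$$\mathbb E|g(w)-f(z)|^2\le\epsilon^2,\qquad 0<\epsilon\le\tfrac12 .$$
*Then there are disjoint sets $B_i\subseteq[m]$ and monotone functions $h_i$ such that*
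$$\max_i\ \mathbb E\,|z_i-h_i(w_{B_i})|\le C\sqrt{m\epsilon}\,\log(1/\epsilon).$$
*If $m=k$, the sets can be taken to be singletons and the bound improves to $C\epsilon\log^2(1/\epsilon)$. The constant $C$ depends only on $A$, the Lipschitz constant of $\Phi$, and the law of $z$.*

Such a coupling exists whenever the 2-Wasserstein distance between the two laws is at most $\epsilon$. The map $\Phi$ exists, for example, if some of the features have the form $s(Az)$ with $s^{-1}$ Lipschitz. The other features may be arbitrary monotone functions.

**Optimality.** Let $f$ be the identity on $\mathbb R^2$, with $z$ standard Gaussian.

- For $m=2$, take $g(w)=w$ and $z=\sqrt{1-\delta^2}\,w+\delta\xi$ with independent Gaussian $\xi$. Both $\epsilon$ and the error have order $\delta$.
- For $m=3$, take $g(w)=(w_1+\delta w_3,\,w_2+\delta w_3)$. Whitening gives a coupling with $\epsilon=O(\delta^2)$. One of the two blocks omits $w_3$, so the error is at least of order $\delta$.

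Both exponents are therefore sharp.

**Noisy setting.** Known additive noise whose characteristic function is nonzero on a dense set can be removed by deconvolution, after which Section 3 applies.

Theorem 4 also handles unknown, non-additive noise when features are measured repeatedly. Suppose each feature is measured by $n$ items. Given $z$, the items are independent with variances at most one, and the conditional means of the items for feature $a$ average to $f_a(z)$.

Consider any other model for the items in which, given $w$, they are independent with variances at most one and monotone means. Let $g(w)$ collect the averages of these means, and couple $w$ and $z$ through the items. The item averages lie within $\sqrt{d/n}$ of both $f(z)$ and $g(w)$ in $L^2$. So Theorem 4 applies with $\epsilon=2\sqrt{d/n}$ once $n\ge16d$.

## 5 Related work

**Nonlinear ICA.** One line of work obtains identifiability from auxiliary variables (Khemakhem et al., 2020). Another confines the competitors to a special class, such as post-nonlinear maps (Taleb and Jutten, 1999), triangular maps (Xi and Bloem-Reddy, 2023), or maps with orthogonal Jacobians (Simon et al., 2026). A third uses anchor features (Moran et al., 2022) or a sparsity penalty (Zheng et al., 2022).

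The closest result to Theorem 3 is that of Nguyen and Fu (2025), who also impose a scattering condition on the Jacobian. They do not need independence, but they require an invertible competitor of the correct dimension that maximizes a Jacobian volume. Our competitors need only be monotone and fit the data.

**Nonnegative factorization.** Sufficient scattering, and the uniqueness it gives among linear factorizations, are due to Huang et al. (2014). Shaked-Monderer (2020) relates uniqueness to faces of the completely positive cone. Our contribution is that the same uniqueness excludes all nonlinear monotone competitors.

**Correlation inequalities.** Proposition 1 and the order-isomorphic case of Theorem 1 use only the equality case of the inequality of Harris (1960); see also Kahn (2022). The covariance identity (2) below is classical (Houdré et al., 1998). It shows that covariances of monotone maps are completely positive, and we do not claim that fact as new. Related quadratic inequalities appear in Gladkov (2024) and in a note of Gladkov and Zimin. The power-series step in Theorem 4 follows the method of De et al. (2020).

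**Monotone latent-variable models.** These models have a long history in psychometrics (Holland and Rosenbaum, 1986). Douglas (2001) proved asymptotic identifiability for one latent trait. Our result for repeated measurements is a quantitative analogue for several independent traits.

## 6 Discussion

We have shown that knowing the direction of each effect can identify independent factors from a single cross-section, even against competitors with too many latent variables.

Three questions remain. Our condition is sufficient for general decoders, but we prove necessity only in the setting of Theorem 2. The competitor used there has extra latent variables, so a weaker condition may suffice when $m=k$ is known. Finally, we do not treat an unknown, non-monotone term for time-independent variation.

## A Proofs

We use three standard facts.

- An injective Borel map has a Borel image and a Borel inverse. So for a matching competitor, $q=f^{-1}\circ g$ is defined almost everywhere, and $q(w)\overset d=z$.
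- The mean of an integrable random vector with values in a convex subset of $\mathbb R^N$ lies in that set, closed or not.
- A real function $y$ that is monotone on a set $\Omega$ of full measure agrees there with the finite monotone function $w\mapsto\sup\{y(w'):w'\in\Omega,\ w'\preceq w\}$.

### A.1 Covariances of monotone maps

**Proof of Lemma 1.** Let $\xi^\pm$ be $\xi$ with its $j$-th coordinate replaced by $\pm|\xi_j|$, and put $s=\sqrt{1-\rho^2}$. By symmetry,
$$u_j(\rho,w)=\frac1{2s}\,\mathbb E_\xi\Big[|\xi_j|\big(y(\rho w+s\xi^+)-y(\rho w+s\xi^-)\big)\Big]\in K .$$
Also, $u_j(\rho,w)$ is the Gaussian inner product of $y$ with a kernel that is $L^2$-continuous in $(\rho,w)\in[0,1)\times\mathbb R^m$. Hence $u_j$ is continuous.

Expand $y=\sum_\alpha c_\alpha H_\alpha$ in orthonormal Hermite polynomials. Gaussian integration by parts gives
$$u_j(\rho,\cdot)=\sum_{\alpha:\,\alpha_j>0}\sqrt{\alpha_j}\,\rho^{|\alpha|-1}c_\alpha H_{\alpha-e_j}.$$
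By orthonormality, for $0\le\rho\le1$,
$$\sum_{\alpha\ne0}\rho^{|\alpha|}c_\alpha c_\alpha^\top=\sum_{j=1}^m\int_0^\rho\mathbb E\big[u_j(\sqrt\tau,w)\,u_j(\sqrt\tau,w)^\top\big]\,d\tau .\tag{2}$$
At $\rho=1$, the left side is $\Sigma=\operatorname{Cov}(y)$.

Let $S$ be the convex cone of finite nonnegative combinations of the matrices $u_j(\rho,w)u_j(\rho,w)^\top$. By (2), $\Sigma$ lies in the closure of $S$.

Suppose $\Sigma$ is not in the relative interior of $S$. Then some linear functional $\ell$ is nonnegative on $S$, is not identically zero there, and has $\ell(\Sigma)=0$. By (2), the continuous nonnegative functions $\ell(u_ju_j^\top)$ integrate to zero, so they vanish identically. Then $\ell$ vanishes on $S$, a contradiction.

So $\Sigma$ is in the relative interior, and $\Sigma-\delta uu^\top\in S$ for small $\delta>0$. ∎

Write
$$\mu_j=\mathbb E[w_j\,y(w)]=c_{e_j}=u_j(0,\cdot).$$
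The expansion shows that $\mathbb E\,u_j(\rho,w)=\mu_j$ for every $\rho$. It follows that:

$(\ast)$ If the $a$-th coordinate of $u_j$ is nonnegative and $\mu_{j,a}=0$, then $y_a$ does not depend on $w_j$, up to a null set.

Indeed, that coordinate of $u_j$ vanishes, and so do all Hermite coefficients of $y_a$ with $\alpha_j>0$.

### A.2 Identifiability under a rigid cone

**Lemma 2.** *Let $K$ be rigid. Let $y:\mathbb R^m\to\mathbb R^k$ be square integrable and $K$-monotone, with uncorrelated nonconstant coordinates. Then $y_i=h_i(w_{B_i})$ a.s., for disjoint nonempty sets $B_i$ and monotone functions $h_i$.*

**Proof.** The covariance $D$ of $y$ is diagonal. Fix $u=u_j(\rho,w)$. Lemma 1 gives $D=\delta uu^\top+\sum_lv_lv_l^\top$ with $u,v_l\in K$. Choose $c>0$ with $cD_{ii}\le1$ for all $i$. Then
$$I=c\delta\,uu^\top+c\sum_lv_lv_l^\top+\sum_i(1-cD_{ii})\,e_ie_i^\top .$$
By rigidity, $u$ lies on an axis. Since $K$ contains $\mathbb R^k_+$ and no line, $u\succeq0$.

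In particular, each $\mu_j$ has at most one nonzero coordinate. So the sets $B_i=\{j:\mu_{j,i}>0\}$ are disjoint. By $(\ast)$, $y_i$ is a function of $w_{B_i}$, and $B_i$ is nonempty because $y_i$ is not constant.

Finally, $\mathbb E_\xi\,y(\rho w+\sqrt{1-\rho^2}\,\xi)$ has partial derivatives $\rho u_j\succeq0$, so it is monotone. It converges to $y$ in $L^2$ as $\rho\to1$, and therefore almost everywhere along a subsequence. Thus each $y_i$, as a function of $w_{B_i}$, is monotone on a set of full measure. ∎

**Proof of Theorem 1.** Let $g$ match, and set $y=\phi\circ q$. If $w\preceq w'$ are in the domain of $q$, then
$$f(q(w))=g(w)\preceq g(w')=f(q(w')),$$
so $y(w')-y(w)\in K$. Moreover, $y(w)\overset d=\phi(z)$ has independent, nonconstant, square-integrable coordinates. Apply Lemma 2 and invert $\phi$. ∎

**Proof of Theorem 2.** The decoder $s_2\circ A\circ s_1$ is controlled by $K_A$ with $\phi=s_1$. So (a) implies (b) by Theorem 1, and (c) is a special case of (b).

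Suppose (a) fails. Then $I=VV^\top$ for some $V$ with $AV\ge0$, where one column of $V$ has at least two nonzero entries. Choose $\delta>0$ so small that $c=\mathbf 1-\delta V\mathbf 1$ has positive entries. For independent standard Gaussian vectors $w,w'$, define rates and a decoder by
$$\log r'_i=\frac{\sigma w_i}{\sqrt2\,c_i},\qquad \log r''_l=\frac{\sigma w'_l}{\sqrt2\,\delta},$$
$$g(z',z'')=A\operatorname{diag}(c)\log z'+\delta AV\log z''.$$
Both coefficient matrices are nonnegative, and
$$g(r't,r''t)=A\Big(\mathbf 1\log t+\frac{\sigma}{\sqrt2}(w+Vw')\Big).$$
Since $(w+Vw')/\sqrt2$ is standard Gaussian, this has the law of $A\log(rt)$ for every $t$. One coordinate of $w'$ enters two coordinates of $q$, so (1) fails. ∎

### A.3 Nonparametric decoders

**Proof of Theorem 3.** Since $f$ is proper and injective, it is a homeomorphism onto a closed set. Its Jacobian has full column rank because $K_\circ$ contains no line. Hence $f^{-1}$ is locally Lipschitz on that set. The continuous map $g$ takes values in the set almost everywhere, and therefore everywhere.

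Fix $w\preceq w'$. The image under $g$ of the segment from $w$ to $w'$ is a continuous monotone path. Parametrize it by the sum of its coordinates. This gives a Lipschitz path $\gamma$ with $\gamma'\succeq0$ almost everywhere.

The path $p=f^{-1}\circ\gamma$ is Lipschitz, and $J_f(p)\,p'=\gamma'\succeq0$. So $p'\in K_\circ$ almost everywhere, and
$$q(w')-q(w)=\int p'\in K_\circ .$$
Now apply Lemma 2 to $q$. ∎

**Proof of Proposition 1.** Apply Lemma 1 to $y=\arctan\circ\,g$, taken coordinate-wise, with $K=\mathbb R^d_+$. If $S_a\cap S_b=\emptyset$, then $\operatorname{Cov}(y_a,y_b)=0$. By (2), nonnegativity and continuity, $\mu_{j,a}\mu_{j,b}=0$ for every $j$.

Thus $\{a:\mu_{j,a}>0\}$ is a clique. By $(\ast)$, the features outside it do not depend on $w_j$. By hypothesis, at most one $q_i$ then depends on $w_j$. Hence $q_i=h_i(w_{B_i})$ a.s., for disjoint nonempty sets $B_i$.

By Fubini's theorem, we can fix the coordinates outside $B_i$ so that (1) holds for almost every $w_{B_i}$. Only the $i$-th argument of $f$ then varies. As $f$ is monotone and injective, a strict decrease in that argument cannot leave all features at least as large. Since $g$ is monotone, $h_i$ is monotone on a set of full measure. ∎

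**Proof of Corollary 1.** Fix $t\in T$, and write $r'$ as a component-wise increasing homeomorphism of a standard Gaussian vector. Since $m=k$, the blocks in (1) are singletons and define a permutation $P_t$.

Each $h_i$ is monotone and carries one coordinate of $r'$ to the law of $r_it$. It therefore agrees almost everywhere with $t$ times the quantile map from that coordinate to $r_i$. The quantile maps are determined by $P_t$ and the two priors. By continuity, the stated identity holds for all $r'$, with $P_t$ in place of $P$.

As $r't$ ranges over the whole open orthant, $P_t$ records which coordinate each component of the fixed map $f^{-1}\circ g$ depends on. So $P_t$ does not depend on $t$. ∎

### A.4 Sufficiently scattered matrices

Let $\operatorname{off}(v)$ denote the distance from $v$ to the nearest coordinate axis.

**Lemma 3.** *Let $A$ be sufficiently scattered.*

*(i) For each $i$, the rows of $A$ with $A_{ai}=0$ span $e_i^\perp$.*

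*(ii) There is $\kappa>0$ such that $Q(v)\ge\kappa|v|\operatorname{off}(v)$ on $K_A$.*

*(iii) Every matrix close enough to $A$, and zero in the entries where $A$ is zero, is sufficiently scattered.*

**Proof.** Let
$$T_i=\{\omega\in e_i^\perp:(A\omega)_a\ge0\text{ whenever }A_{ai}=0\}.$$
For nonzero $\omega\in T_i$ and small $s>0$, we have $e_i+s\omega\in K_A$. Hence
$$0\le Q(e_i+s\omega)=2s\,\mathbf 1^\top\omega+s^2\big((\mathbf 1^\top\omega)^2-|\omega|^2\big).$$
This forces $\mathbf 1^\top\omega>0$. So $T_i$ contains no line, which proves (i).

By compactness, $\mathbf 1^\top\omega\ge c|\omega|$ on $T_i$ for some $c>0$. If $e_i+\omega\in K_A$ with $\omega\perp e_i$ and $|\omega|\le c$, then $\omega\in T_i$ and $Q(e_i+\omega)\ge c|\omega|$. This proves (ii) near the axes. Away from them, it follows from compactness and homogeneity.

If (iii) fails, there are admissible matrices $A_n\to A$ and unit vectors $v_n\in K_{A_n}\setminus K_\circ$. Along a subsequence, $v_n\to v\in K_A$ with $\mathbf 1^\top v\le1$, so $v=e_i$ for some $i$. Write $v_n$ as a positive multiple of $e_i+\omega_n$, with $0\ne\omega_n\perp e_i$. Every limit point of $\omega_n/|\omega_n|$ lies in $T_i$. Thus $Q(v_n)>0$ and $\mathbf 1^\top v_n>0$ for large $n$, which puts $v_n$ in $K_\circ$, a contradiction. ∎

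**Proof of Proposition 2.** For the second claim, write $f(z')-f(z)=\bar J(z'-z)$, where $\bar J$ is the average Jacobian along the segment. By Lemma 3(iii), $\bar J$ is sufficiently scattered. So $f$ is controlled by $K_\circ$, and Theorem 1 applies.

For the first claim, let $a$ be a random row and fix $v\notin K_\circ$, so that $\mathbf 1^\top v\le|v|$. We show that
$$\Pr(a^\top v<0)\ge p:=\theta^3/144 .\tag{3}$$

Select two coordinates of $v$ of largest absolute value. Let $\tau$ be the sum of their absolute values, and let $\nu$ be the sum of their negative parts. Let $\omega$ be the vector of remaining coordinates.

With probability at least $\theta^2$, the row $a$ equals one on the selected coordinates that are negative and zero on the other selected coordinates. Condition on this event. If $\omega=0$, then $\nu>0$ because $v\notin K_\circ$, and so $a^\top v<0$.

Otherwise, scale so that $|\omega|=1$. Put $b=\|\omega\|_\infty\le\tau/2$ and $\beta=\max(b,1/4)\le1$. Then
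$$\mathbf 1^\top\omega\le\sqrt{\tau^2+1}-\tau+2\nu\le\frac1{4\beta}+2\nu .$$
With $S=\sum_i(a_i-\theta)\omega_i$, it follows that
$$a^\top v=-\nu+\theta\,\mathbf 1^\top\omega+S\le\frac{\theta}{4\beta}+S .$$

Let $s^2=\mathbb ES^2=\theta(1-\theta)$. We have $\mathbb ES^4\le3s^4+s^2b^2\le2s^2\beta^2$. Hölder's inequality bounds the negative part of $S$ from below:
$$\mathbb ES_-=\tfrac12\mathbb E|S|\ge\frac{s^3}{2\sqrt{\mathbb ES^4}}\ge\frac{\theta(1-\theta)}{2\sqrt2\,\beta}\ge\frac{\theta}{3\beta}.$$
By the Paley–Zygmund inequality, $\Pr(S_->\frac34\mathbb ES_-)\ge\theta/144$. On this event $a^\top v<0$, which proves (3).

The halfspaces $\{a:a^\top v<0\}$ have VC dimension at most $k$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $Cp^{-1}k\log(1/p)$ independent rows meet every such halfspace of probability at least $p$, except on an event of probability at most $e^{-k}$. Outside that event, $K_A\subseteq K_\circ$. ∎

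### A.5 Stability

**Proof of Theorem 4.** Delete any zero rows of $A$. Let $A^+$ be its pseudoinverse and $\Pi=I-AA^+$. Put
$$y=\Phi\circ g,\qquad \hat z=A^+y,\qquad \eta=\epsilon\log^2(1/\epsilon).$$
Then $y$ is monotone, and
$$\|\hat z-z\|_{L^2}+\|\Pi y\|_{L^2}\le C\epsilon .\tag{4}$$

*Step 1: a quadratic form that is nonnegative on $\mathbb R^N_+$.* Let $p\succeq0$ and $v=A^+p$. Every coordinate of $Av=p-\Pi p$ is at least $-|\Pi p|$, and $A\mathbf 1$ has positive entries. So $v+C|\Pi p|\mathbf 1\in K_A$. Applying Lemma 3(ii) to this vector gives
$$Q(v)\ge\kappa|v|\operatorname{off}(v)-C_1|p|\,|\Pi p| .$$
Therefore the quadratic form
$$G(p)=Q(A^+p)+C_1\big(\epsilon|p|^2+\epsilon^{-1}|\Pi p|^2\big)$$
satisfies $G(p)\ge\kappa|v|\operatorname{off}(v)\ge0$ for all $p\succeq0$.

*Step 2: the mean derivatives are close to axes.* Let $c_\alpha$ be the Hermite coefficients of $y$, and set
$$F(\rho)=\sum_{\alpha\ne0}\rho^{|\alpha|}G(c_\alpha).$$
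By (2) and Step 1, $F$ is nondecreasing on $[0,1]$, with $F(0)=0$. Independence gives $\mathbb E\,Q(z-\mathbb Ez)=0$. Together with (4), this yields
$$F(1)=\mathbb E\,G(y-\mathbb Ey)\le C\epsilon,\qquad \sum_{\alpha\ne0}|G(c_\alpha)|\le C .$$

Truncate $F$ at degree $n=\lceil\log_2(1/\epsilon)\rceil$. The resulting polynomial is bounded by $C\epsilon$ on $[0,1/2]$. By Markov's inequality for polynomials, its derivative there is at most $4n^2$ times that bound. Hence $F'(0)=\sum_jG(\mu_j)\le C\eta$. With $v_j=A^+\mu_j$, we obtain
$$\sum_j|v_j|\operatorname{off}(v_j)\le C\eta .\tag{5}$$

Bessel's inequality and (4) give $\sum_j|\Pi\mu_j|^2\le C\epsilon^2$. Since $\operatorname{off}(v)\le|v|$, Cauchy–Schwarz gives
$$R:=\epsilon+\sum_j\big(\operatorname{off}(v_j)+|\Pi\mu_j|\big)\le C\sqrt{m\eta}.$$

*Step 3: the blocks.* Assign $j$ to $B_i$ if the $i$-th axis is nearest to $v_j$, breaking ties arbitrarily. Let $E_B$ denote integration over the coordinates $w_B$.

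Let $\psi$ be a square-integrable monotone function of a standard Gaussian variable $\xi$ with density $\varphi$. Then
$$\mathbb E|\psi(\xi)-\psi(0)|\le C\int\varphi\,d\psi=C\,\mathbb E[\xi\psi(\xi)],$$
because $\Pr(\xi\ge|s|)\le C\varphi(s)$. Applying this with the other coordinates fixed gives
$$\|y_a-E_{\{j\}}y_a\|_{L^1}\le C\mu_{j,a}.\tag{6}$$

If $j\in B_i$ and $A_{ai}=0$, then
$$\mu_{j,a}=(Av_j+\Pi\mu_j)_a\le C\operatorname{off}(v_j)+|\Pi\mu_j| .$$
The operators $E_B$ are commuting $L^1$ contractions. Summing (6) over $j\in B_i$ therefore gives $\|y_a-E_{B_i}y_a\|_{L^1}\le CR$ for these rows.

By Lemma 3(i), each $\hat z_l$ with $l\ne i$ is a fixed linear combination of the corresponding coordinates of $A\hat z=y-\Pi y$. Thus
$$\|\hat z_l-E_{B_i}\hat z_l\|_{L^1}\le CR\qquad(l\ne i).\tag{7}$$
Summing over $i\ne l$ and using (4), we get
$$\big\|z_l-\mathbb E[\hat z_l\mid w_{B_l}]\big\|_{L^1}\le CR.\tag{8}$$

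To obtain monotone approximations, choose a row with $A_{ai}>0$ and set
$$h_i=A_{ai}^{-1}\Big(\mathbb E[y_a\mid w_{B_i}]-\sum_{l\ne i}A_{al}\,\mathbb E\hat z_l\Big).$$
This function is monotone. By (7), $\|\mathbb E[\hat z_l\mid w_{B_i}]-\mathbb E\hat z_l\|_{L^1}\le CR$ for $l\ne i$. So (4) and (8) give $\|z_i-h_i\|_{L^1}\le CR$, which is the first bound.

*Step 4: the case $m=k$.* We may assume that $\epsilon$ is small, since otherwise constant $h_i$ suffice after enlarging $C$. Each $z_l$ is at $L^1$ distance at least some $c>0$ from the constants. By (8), every block is nonempty, and hence a singleton.

If $B_l=\{j\}$, then (6) and (8) give
$$c\le\|z_l-\mathbb E\hat z_l\|_{L^1}\le CR+C|\mu_j|\le C\sqrt\eta+C|v_j| .$$
So every $|v_j|$ is bounded below by a positive constant. Now (5) gives $\operatorname{off}(v_j)\le C\eta$ for all $j$, and hence $R\le C\eta$. Step 3 then gives the second bound. ∎
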